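# Learning Exactly Sparse Performance Functions from Valid Configurations: An Algorithm for Every Taylor Constraint Language and a Conditional Converse

Claude

*Autonomous unpublished manuscript*

***Abstract*—Efficient Fourier learning algorithms choose their own measurements, but a configurable system can only be run on configurations that satisfy its feature constraints. We determine which kinds of constraints permit efficient learning of exactly sparse, integer-valued performance functions. Fix a finite constraint language over a finite set of feature values. If the language is Taylor, the algebraic condition under which partial configurations can be completed in polynomial time, then sums of $t$ interactions of order $k$ are learnable under every distribution in time polynomial in $t$, $2^k$, the number of features and the bit length of the values. The algorithm measures only valid configurations and is not given the constraints. For every other language no such algorithm exists, provided that one-way functions exist and juntas are hard to learn from random examples. For Boolean features and Fourier-sparse functions of unrestricted degree, only affine languages are tractable, assuming local pseudorandom generators of polynomial stretch.**

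## I. Introduction

A system with $n$ features has exponentially many configurations, so its performance must be predicted from a few measurements. Zhang, Guo, Blais and Czarnecki [1] proposed to do this by exploiting sparsity in the Fourier expansion of the performance function. Their algorithm controls its error, but it estimates all $2^n$ Fourier coefficients.

The Kushilevitz–Mansour algorithm [2] finds the large coefficients in polynomial time, but it needs measurements throughout the cube. Features require and exclude one another, and most of the cube may be invalid. Zhang et al. left open how to adapt that algorithm to such partially defined functions. They also asked whether it is reasonable to assume that interactions involve few features.

For exactly sparse functions, we show that these two questions are linked. With a bound on the order of interactions, the boundary between easy and hard constraints is that of the dichotomy theorem for constraint satisfaction [3], [4]. Without such a bound, requires and excludes constraints already make learning hard. The positive results are unconditional, and the negative ones use the assumptions named below.

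This paper makes three contributions.

- **An algorithm for every Taylor language.** We define a *rank* that plays the role of Fourier sparsity on a constrained domain. For a fixed Taylor language, integer-valued functions of rank $r$ are learned with $O(n^2r^3)$ wrong predictions in total, in polynomial time and from valid measurements only (Theorem III.6).
- **A dichotomy for feature interactions.** Assuming one-way functions and the hardness of learning juntas from random examples, sparse sums of low-order interactions are efficiently learnable exactly for the Taylor languages (Theorem V.1).
- **A dichotomy for Fourier sparsity alone.** Assuming local pseudorandom generators, Fourier-sparse functions of unrestricted degree are efficiently learnable exactly for the affine Boolean languages. For requires and excludes constraints, hardness holds even with uniform samples and a known number of valid configurations, as in [1] (Theorem V.2).

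Section II sets up the problem. Sections III and IV give the algorithm and its cost, and Section V proves the lower bounds. Sections VI and VII discuss limitations and earlier work.

## II. Problem Formalization

### A. Feature Models

Features take values in a finite set $A$ of size $q\ge2$. A *constraint language* $\Gamma$ is a finite set of relations on $A$. A *$\Gamma$-model* $\Phi$ is a conjunction of constraints from $\Gamma$ on $n$ features. We also allow equalities between features, since they can be removed by merging. The solutions form the set $D\subseteq A^n$ of *valid configurations*, and $|\Phi|\ge n$ denotes the length of the model.

An operation $w:A^p\to A$ is a *polymorphism* of $\Gamma$ if every relation of $\Gamma$ is closed under applying $w$ coordinatewise. Every such $D$ is then closed under $w$ too. The operation is *idempotent* and *cyclic* if

$$w(a,\dots,a)=a,\qquad w(a_1,a_2,\dots,a_p)=w(a_2,\dots,a_p,a_1).$$

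We call $\Gamma$ *Taylor* if it has an idempotent cyclic polymorphism of prime arity. By Barto and Kozik [5], this is equivalent to having an idempotent Taylor polymorphism. Deciding whether a partial configuration can be completed is in P for Taylor languages and is NP-complete for all others [3], [4].

The Boolean Taylor languages are the Horn, dual Horn, 2-CNF and affine ones. Their operations are $\wedge$, $\vee$, majority and $x\oplus y\oplus z$. Requires and excludes constraints are 2-CNF. Larger value sets give many more examples, such as numeric constraints closed under maximum, cosets in finite groups, and constraints closed under taking the winner in rock–paper–scissors.

### B. Sparsity on a Constrained Domain

Fix an idempotent cyclic operation $w$ of prime arity $p$, and a set $D$ closed under it. A *translation* is a composition of zero or more maps

$$y\mapsto w(y,c_2,\dots,c_p),\qquad c_2,\dots,c_p\in D.$$

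Translations send $D$ into $D$. They act on each coordinate separately, so we store a translation $\sigma$ as a map of $\Omega=[n]\times A$ into itself. Put $N=|\Omega|=nq$, and define the *size* of $\sigma$ as $|\sigma|=|\sigma(\Omega)|$.

Performance is a function $f:D\to\mathbb Z$ with $|f|\le M$, where $M\ge2$. Its *rank* is

$$r=\dim\operatorname{span}\{f\circ\sigma:\ \sigma\text{ a translation}\},\tag{1}$$

where the functions are taken on $D$. Three cases show what this measures.

1) For $w=x\oplus y\oplus z$, a translation multiplies each Fourier character by $\pm1$. A $t$-sparse Fourier expansion of any degree therefore has rank at most $t$.

2) For $w=\wedge$, a translation preserves a monomial or sends it to zero. A polynomial with $t$ monomials of any degree has rank at most $t$.

3) Say that $f$ is a sum of *$t$ interactions of order $k$* if $f=g_1+\dots+g_t$ on $D$, where each $g_j$ depends on at most $k$ features. The function $g_j\circ\sigma$ depends on the same features as $g_j$. Hence, for every $w$,

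$$r\le tq^k.\tag{2}$$

The third case covers $t$-sparse Fourier expansions of degree $k$, performance-influence models [6] with $t$ terms of order $k$, and regression trees with $t$ leaves and depth $k$.

### C. The Learning Problem

Our algorithm works in the *online* model. It receives an arbitrary sequence of valid configurations and must predict each value without making a measurement. After a wrong prediction, called a *mistake*, it may measure $f$ on valid configurations of its choice.

In the *sampling* model, the learner receives labeled examples from an unknown distribution on $D$ and may also measure valid configurations. It must output, with probability $1-\delta$, a circuit that differs from $f$ with probability at most $\varepsilon$. Our lower bounds use this easier model, with $\varepsilon=1/10$ and $\delta=1/4$. They allow the learner to see $\Phi$ and the sparsity parameters.

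## III. The Learning Algorithm

### A. Overview

The algorithm has three parts.

1) It uses measurements to give each configuration a short coordinate vector, from which $f$ can be read off.
2) It predicts the vector of a new configuration $x$ by examining how translations built from $x$ act on $\Omega$. This needs no measurement and yields a linear system.
3) After a mistake, it finds a false equation in the system and uses it to increase one of three bounded quantities.

The central point is that the linear system has at most one solution. This is where the prime arity of $w$ is used.

### B. Coordinates

A *frame* consists of valid configurations $b_1,\dots,b_d$ and translations $\tau_1=\mathrm{id},\tau_2,\dots,\tau_d$ such that the matrix $H_{ij}=f(\tau_ib_j)$ is invertible. The functions $f\circ\tau_i$ are then independent, so $d\le r$. Define

$$\psi(y)=H^{-1}\big(f(\tau_iy)\big)_{i\le d}\in\mathbb Q^d,\qquad \rho(\sigma)=\big[\psi(\sigma b_1)\ \cdots\ \psi(\sigma b_d)\big].$$

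Both can be obtained from valid measurements. The matrix $\rho(\sigma)$ depends only on the map $\sigma$, not on how it was composed. We have $\psi(b_j)=e_j$ and $\rho(\mathrm{id})=I$, and the first row of $H$ gives

$$f(y)=\sum_j f(b_j)\,\psi_j(y).\tag{3}$$

Let $W$ be the $p$-linear operation on $\mathbb Q^d$ defined by

$$W(e_{j_1},\dots,e_{j_p})=\psi\big(w(b_{j_1},\dots,b_{j_p})\big).\tag{4}$$

It is invariant under rotation of its arguments, and $W(e_j,\dots,e_j)=e_j$.

For a tuple $J$ of indices, write $b_J$ and $e_J$ for the corresponding lists. For $J\in[d]^{p-1}$, let $T_J$ be the matrix of $W(\cdot,e_J)$. By (4), $T_J=\rho(w(\cdot,b_J))$. Let $\mathcal R$ be the matrix algebra generated by $I$ and all the $T_J$. For $K\in[d]^{p-2}$, $v\in\mathbb Q^d$ and $x\in D$, put

$$X_K(v)=W(\cdot,v,e_K)\in\mathcal R,\qquad \theta_{x,K}=w(\cdot,x,b_K).$$

A *defect* is a pair $(\sigma,y)$, consisting of a translation and a valid configuration, with $\psi(\sigma y)\ne\rho(\sigma)\psi(y)$.

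**Lemma III.1.** *(a) A defect yields a frame of size $d+1$.*

*(b) Given translations $\sigma_1,\dots,\sigma_l$, polynomially many measurements either confirm that $\rho(\sigma_1\cdots\sigma_l)=\rho(\sigma_1)\cdots\rho(\sigma_l)$ or find a defect.*

*(c) Given $x\in D$ and $K$, polynomially many measurements either confirm that $\rho(\theta_{x,K})=X_K(\psi(x))$ or find a defect.*

*Proof.* (a) Multiply the defect by $H$. For some $i$,

$$f(\tau_i\sigma y)-\sum_j f(\tau_i\sigma b_j)\psi_j(y)\ne0.$$

Add the configuration $y$ and the translation $\tau_i\sigma$ to the frame. The displayed number is the Schur complement of $H$ in the enlarged matrix, so that matrix is invertible.

(b) For each $j$, set $\sigma'=\sigma_{j+1}\cdots\sigma_l$ and compare $\rho(\sigma_j\sigma')$ with $\rho(\sigma_j)\rho(\sigma')$. If column $i$ differs, then $(\sigma_j,\sigma'b_i)$ is a defect.

(c) The map $\sigma=w(b_i,\cdot,b_K)$ is a translation because $w$ is cyclic. Column $i$ of $\rho(\theta_{x,K})$ is $\psi(\sigma x)$. Column $i$ of $X_K(\psi(x))$ is $\rho(\sigma)\psi(x)$, by (4). If they differ, then $(\sigma,x)$ is a defect. ∎

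Whenever a defect appears, the algorithm enlarges the frame and discards all its other data.

### C. Normalization

Let $\mathbb Z_{(p)}$ be the ring of rationals whose denominators are prime to $p$. We arrange that all vectors in (4) lie in $\mathbb Z_{(p)}^d$.

Suppose that $\psi_l(y)\notin\mathbb Z_{(p)}$ for some $y=w(b_{j_1},\dots,b_{j_p})$. Replace $b_l$ by $y$. By Cramer's rule, this multiplies $\det H$ by $\psi_l(y)$. The new determinant is a nonzero integer with fewer factors of $p$. Since $|\det H|\le(dM)^d$, the process stops after at most $d\log_2(dM)$ replacements. From now on the frame is normalized in this way.

**Lemma III.2.** *If $V\subseteq\mathbb Q^d$ is an $\mathcal R$-invariant subspace and $v\notin V$, then $W(v,\dots,v)\notin V$.*

*Proof.* First let $z\in\mathbb Z_{(p)}^d$, and expand $W(z,\dots,z)$ over the index tuples in $[d]^p$. Because $p$ is prime, each nonconstant tuple has $p$ distinct rotations, and these contribute equal terms. The constant tuples contribute $\sum_jz_j^pe_j$. Fermat's little theorem gives

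$$W(z,\dots,z)\equiv z\pmod{p\,\mathbb Z_{(p)}^d}.\tag{5}$$

Invariance means that $W$ takes a value in $V$ whenever its first argument lies in $V$. By rotation the same holds for every argument. Hence $W$ induces an operation on $\mathbb Q^d/V$.

Let $\Lambda$ be the image of $\mathbb Z_{(p)}^d$ in this quotient. It is a finitely generated torsion-free $\mathbb Z_{(p)}$-module, hence free, and it spans the quotient. So some nonzero rational multiple of the image of $v$ lies in $\Lambda\setminus p\Lambda$. Lift that multiple to $z\in\mathbb Z_{(p)}^d$. By (5), the image of $W(z,\dots,z)$ lies outside $p\Lambda$ and is therefore nonzero. It is a scalar multiple of the image of $W(v,\dots,v)$. ∎

Fix a maximal chain $0=V_0\subset V_1\subset\dots\subset V_h=\mathbb Q^d$ of $\mathcal R$-invariant subspaces. Each *layer* $V_j/V_{j-1}$ is a simple $\mathcal R$-module. The chain is used only in the analysis.

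**Lemma III.3.** *For every $v\ne0$, some $X_K(v)$ acts nontrivially on some layer.*

*Proof.* Choose $j$ with $v\in V_j\setminus V_{j-1}$. By multilinearity, $W(v,\dots,v)$ is a linear combination of the vectors $X_K(v)v$. If every $X_K(v)$ were zero on $V_j/V_{j-1}$, this combination would lie in $V_{j-1}$, contradicting Lemma III.2. ∎

### D. Making a Prediction

The algorithm keeps three collections of translations, each stored with its measured matrix.

**A spanning set.** Start with $\mathcal S=\{\mathrm{id}\}$. While some $T_J\rho(a)$ with $a\in\mathcal S$ lies outside the span of $\rho(\mathcal S)$, apply Lemma III.1(b) to $w(\cdot,b_J)\circ a$ and add this translation to $\mathcal S$. Unless a defect appears, we end with at most $d^2$ translations whose matrices form a basis of $\mathcal R$.

**Anchors.** The set $\mathcal U$ of anchors starts as $\{\mathrm{id}\}$ and only grows. Every anchor $u$ will satisfy $\rho(u)\in\mathcal R$. For $1\le s\le N$, put

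$$\mathcal L_s=\operatorname{span}\{\rho(u):u\in\mathcal U,\ |u|<s\}.$$

**Tables.** For each anchor $u$, order its image $U=u(\Omega)$ as $\omega_1,\omega_2,\dots$. Its table has a slot $(\alpha,\beta)$ whenever $\alpha<\beta$ and $\omega_\alpha,\omega_\beta$ belong to the same feature. There are at most $Nq$ slots, initially empty. A filled slot holds a translation that permutes $U$, fixes $\omega_1,\dots,\omega_{\alpha-1}$, and sends $\omega_\alpha$ to $\omega_\beta$.

To *sift* a translation $g$ that permutes $U$, find the first point $\omega_\alpha$ that it moves, say to $\omega_\beta$. If slot $(\alpha,\beta)$ holds $g'$, replace $g$ by $(g')^{q!-1}g$ and repeat. The translation $(g')^{q!-1}$ inverts $g'$ on $U$, since $g'$ permutes at most $q$ points for each feature. Thus the first moved point advances at every step.

Sifting ends in one of two ways. It may *fail* at an empty slot, and the current translation is then a legal entry for that slot. Otherwise it expresses the original $g$, on $U$, as a product $g_1\cdots g_l$ of $l\le N$ table entries.

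Now let $x$ be the configuration to be predicted. A *test* is a tuple $(u,a,a',K)\in\mathcal U\times\mathcal S\times\mathcal S\times[d]^{p-2}$. For each test, form

$$g=u\,a\,\theta_{x,K}\,a',\qquad E(v)=\rho(u)\rho(a)X_K(v)\rho(a')\rho(u).$$

The map $g$ sends $U=u(\Omega)$ into itself, and the matrix $E(v)$ is linear in an unknown $v\in\mathbb Q^d$. If $g$ is not injective on $U$, impose

$$E(v)\in\mathcal L_{|u|}.\tag{6}$$

Otherwise sift $g$. If this gives $g_1\cdots g_l$, impose

$$E(v)=\rho(g_1)\cdots\rho(g_l)\,\rho(u).\tag{7}$$

If some sift fails or the system has no solution, predict $0$. Otherwise take a solution $v$ and predict $\sum_jf(b_j)v_j$. Only stored data are used.

### E. Error Analysis

**Lemma III.4.** *If no sift fails, the system (6)–(7) has at most one solution.*

*Proof.* Suppose that two solutions have difference $v\ne0$. Then $E(v)\in\mathcal L_{|u|}$ for every test. By Lemma III.3, some $X=X_K(v)$ is nonzero on some layer $V$.

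Among the anchors whose matrices are nonzero on $V$, choose $u$ of least size. There is at least one such anchor, namely the identity. By minimality, $\mathcal L_{|u|}$ acts as zero on $V$.

Since $V$ is simple, for every nonzero $\xi\in V$ the vectors $\rho(a)\xi$ with $a\in\mathcal S$ span $V$. Choose $\xi_0$ with $\xi_1=\rho(u)\xi_0\ne0$. Next choose $a'$ with $\xi_2=X\rho(a')\xi_1\ne0$. Finally choose $a$ with $\rho(u)\rho(a)\xi_2\ne0$.

For the test $(u,a,a',K)$ we obtain $E(v)\xi_0\ne0$. This contradicts $E(v)\in\mathcal L_{|u|}$. ∎

**Lemma III.5.** *After a mistake, the algorithm can fill an empty slot, find a defect, or add an anchor that increases $\sum_{s\le N}\dim\mathcal L_s$.*

*Proof.* If a sift failed, fill its slot. Otherwise measure $\psi(x)$. If this vector solved the system, it would be the only solution by Lemma III.4, and the prediction would be correct by (3). So it violates the condition of some test.

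For this test put $\gamma=gu=u\,a\,\theta_{x,K}\,a'u$. Apply Lemma III.1(b) and (c) to this factorization. Unless a defect appears,

$$\rho(\gamma)=E(\psi(x))\in\mathcal R.\tag{8}$$

Suppose that the violated condition is (7). Then $g=g_1\cdots g_l$ on $u(\Omega)$, so $\gamma=g_1\cdots g_lu$ on all of $\Omega$. By (8), $\rho(\gamma)$ differs from $\rho(g_1)\cdots\rho(g_l)\rho(u)$. Lemma III.1(b) therefore finds a defect.

Suppose instead that it is (6). Then $|\gamma|<|u|$, and $\rho(\gamma)\notin\mathcal L_{|u|}$ by (8). Add $\gamma$ as an anchor with an empty table. Its matrix lies in $\mathcal R$, the dimension of $\mathcal L_{|u|}$ increases, and no other dimension decreases. ∎

We can now count mistakes. For a frame of size $d$ we have $\sum_s\dim\mathcal L_s\le Nd^2$, so at most $Nd^2$ anchors are added. At most $(Nd^2+1)Nq$ slots are filled, and one defect ends the use of the frame. The frame therefore accounts for at most

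$$Nd^2+(Nd^2+1)Nq+1\le2N^2qd^2$$

mistakes. Each size $d\le r$ occurs at most once, and one more mistake starts the first frame. With the time bound in Section IV-A, this proves the main result.

**Theorem III.6.** *Fix an idempotent cyclic operation $w$ of prime arity on a set $A$ of size $q$. Let $D\subseteq A^n$ be closed under $w$, and let $f:D\to\mathbb Z\cap[-M,M]$ have rank $r$. On every sequence of valid configurations, Algorithm 1 makes at most*

$$1+2q^3n^2r^3$$

*mistakes. It is deterministic, measures only valid configurations, and is not given $D$, $r$ or $M$. Each prediction and each update takes time $\mathrm{poly}(n,r,\log M)$.*

**Algorithm 1** Learning from Valid Configurations

1. Predict $0$ until the first mistake, say at $x$. Set $b_1=x$ and $\tau_1=\mathrm{id}$.
2. Normalize the frame and compute $\mathcal S$. Set $\mathcal U=\{\mathrm{id}\}$, with an empty table.
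3. For each new configuration, predict using (6)–(7). After a mistake, update as in Lemma III.5.
4. Whenever step 2 or 3 finds a defect, enlarge the frame by Lemma III.1(a) and return to step 2.

## IV. Implementation

### A. Running Time

A translation is stored as a table of $N$ entries, however long its derivation. Every measured configuration is obtained from previously seen ones by applying $w$, so it is valid.

By Cramer's rule, each entry of $\psi(y)$ or $\rho(\sigma)$ is an integer of absolute value at most $(dM)^d$ divided by $\det H$. The algorithm multiplies at most $N+5$ such matrices or linear combinations of them at a time, so bit lengths remain polynomial. One normalization round examines $d^p$ tuples, and one prediction uses at most $(Nd^2+1)d^{p+2}$ tests. The remaining work is Gaussian elimination. For fixed $w$, all of this takes polynomial time.

### B. Learning from Samples

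We use the standard conversion from counterexamples to samples [7]. Check the $j$th predictor on $\lceil\varepsilon^{-1}\ln(j(j+1)/\delta)\rceil$ fresh examples. Update it at the first mistake, and output it if there is none. A predictor with error above $\varepsilon$ passes with probability at most $\delta/(j(j+1))$, and these probabilities sum to at most $\delta$. Together with (2), this gives the following.

**Corollary IV.1.** *For a fixed Taylor language, integer-valued functions of rank $r$ are learnable under every distribution on $D$ in time $\mathrm{poly}(n,r,\log M,1/\varepsilon,\log(1/\delta))$. For sums of $t$ interactions of order $k$, the time is $\mathrm{poly}(n,t,2^k,\log M,1/\varepsilon,\log(1/\delta))$.*

### C. Noise and Mixed Constraints

Suppose that each run adds independent zero-mean noise of variance at most a known $\varsigma^2$. Repeat the $j$th measurement $O((1+\varsigma^2)\log(2j/\delta))$ times, take a median of means, and round. All the results are then exact with probability $1-\delta$.

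The proof also allows each feature to have its own idempotent cyclic operation, provided that the prime arity is the same. For example, some features may be governed by majority and others by $x\oplus y\oplus z$.

## V. Lower Bounds

### A. Assumptions and Tools

A *$k$-junta* is a Boolean function that depends on at most $k$ variables. We use three assumptions.

- **(J)** No $\mathrm{poly}(n,2^k)$-time algorithm learns $k$-juntas on $\{0,1\}^n$ from random examples alone, under every distribution, to error $1/10$ with probability $2/3$.
- **(O)** There are one-way functions secure against polynomial-size circuits.
- **(P)** For some constant $\ell$, there are generators $G:\{0,1\}^m\to\{0,1\}^{m^2}$, pseudorandom against polynomial-size circuits, in which each output bit depends on at most $\ell$ input bits.

For evidence on (J), see [8], [9]. Assumption (P) follows by composition from any constant-locality generator of polynomial stretch; see [10] for its use in learning theory.

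Let $\Gamma^*$ be $\Gamma$ together with the constraints $x=a$ for all $a\in A$. A relation is *definable* if it is the projection of the solution set of a $\Gamma^*$-model. We need two known facts.

**Fact 1** ([5], [11]; see [12]). If $\Gamma$ is not Taylor, there are $B\subseteq A$ and a surjection $\pi:B\to\{0,1\}$ such that the coordinatewise preimage under $\pi$ of every Boolean relation is definable.

**Fact 2** ([13]; see [14]). If a Boolean language contains a non-affine relation, then one of $x\vee y$, $\neg x\vee\neg y$ and $x\to y$ is definable.

We turn a $\Gamma^*$-model into a $\Gamma$-model by *pinning*. Add a feature $y_a$ for each $a\in A$, and replace each constraint $x=a$ by $x=y_a$. Set the target function to zero unless $y_a=a$ for all $a$. The configurations with correct pins are exactly the original solutions.

### B. Interactions of Low Order

**Theorem V.1.** *Assume (J) and (O), and let $\Gamma$ be a finite language. Integer-valued sums of $t$ interactions of order $k$ on $\Gamma$-models are learnable under every distribution in time $\mathrm{poly}(|\Phi|,t,2^k,\log M)$ if and only if $\Gamma$ is Taylor. Hardness holds already for $t=1$ and values in $\{0,1\}$.*

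*Proof.* Corollary IV.1 covers Taylor languages. Suppose that $\Gamma$ is not Taylor and has such a learner. We adapt the signature argument of Angluin and Kharitonov [15] to learn a $k$-junta $g$ on $\{0,1\}^n$ from examples alone.

By (O), there is a stateless signature scheme with deterministic signing and verification that is existentially unforgeable under chosen-message attack by polynomial-size circuits [16]. Generate a key pair with security parameter $\kappa=n+2^k$.

Using gate variables, write "$s$ is a valid signature of $z$" as a 3-CNF formula. Give each variable a tautological unary constraint as well. Replace each constraint by a definition of its preimage from Fact 1, with fresh auxiliary features, and apply pinning. This produces a $\Gamma$-model of size $\mathrm{poly}(\kappa)$.

Every valid configuration $y$ with correct pins decodes, through $\pi$, to a message $z(y)$ and a valid signature of it. Conversely, the signing key lets us compute in polynomial time a valid configuration $y(z)$ that decodes to any given $z$.

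Define $f(y)=g(z(y))$ when the pins are correct, and $f(y)=0$ otherwise. This is one interaction of order at most $k+q$. Run the learner, converting each example $(z,g(z))$ into $(y(z),g(z))$. Answer a measurement at $y$ as follows:

- If the pins are wrong, return $0$.
- If $z(y)$ occurred in an earlier example, return its label.
- Otherwise, abort.

An abort produces a valid signature of a message that was never signed. Suppose that aborts have probability at least $1/100$ for infinitely many $\kappa$. Fixing a suitable labeled sample as advice then gives a polynomial-size forger, which is impossible.

Thus, for all large $\kappa$ and with probability at least $3/4-1/100>2/3$, the learner returns a circuit $h$ for which $z\mapsto h(y(z))$ has error at most $1/10$. The remaining finitely many values of $\kappa$ can be handled by exhaustive search. This contradicts (J). ∎

### C. Fourier Sparsity Without a Degree Bound

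Call $f$ *$t$-sparse* if it agrees on $D$ with a linear combination of at most $t$ Fourier characters.

**Theorem V.2.** *Let $\Gamma$ be a finite Boolean language.*

*(a) If every relation of $\Gamma$ is affine, integer-valued $t$-sparse functions are learnable under every distribution in time $\mathrm{poly}(n,t,\log M)$.*

*(b) Otherwise, assuming (P), there is no function $F$ for which they are learnable under every distribution in time $F(t)\cdot\mathrm{poly}(|\Phi|)$, even with values in $\{0,1\}$.*

*(c) Assuming (P), for requires and excludes constraints the conclusion of (b) holds even if the distribution is uniform on $D$ and $|D|$ is given.*

*Proof.* Part (a) follows from Corollary IV.1, since the rank is at most $t$. For (b), suppose that a learner runs in time $F(t)|\Phi|^C$ for an integer $C\ge1$, and put $c=5C$.

**Step 1: A pseudorandom table.** Split the output of $G$ into $m$ blocks $G^1,\dots,G^m$ of $m$ bits. Write bit $i$ of $G^j(s)$ as $P_{j,i}(s_{\lambda_1(j,i)},\dots,s_{\lambda_\ell(j,i)})$. Define

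$$Y_s(j_1,\dots,j_c,i)=\big(G^{j_c}\circ\dots\circ G^{j_1}(s)\big)_i.$$

This table has $m^{c+1}$ entries. For random $s$ it is pseudorandom, by the hybrid argument of [17] over the polynomially many applications of $G$.

An entry is evaluated on a complete $\ell$-ary tree of depth $c$. Each node $\nu$ has a position $i_\nu\in[m]$, and the root has position $i$. If an internal node $\nu$ has depth $h$, its $e$th child has position $\lambda_e(j_{c-h},i_\nu)$. A leaf has value $s_{i_\nu}$. An internal node applies $P_{j_{c-h},i_\nu}$ to the values of its children.

**Step 2: The feature model.** The *left variables* are $j_1,\dots,j_c$ and the positions $i_\nu$, all with values in $[m]$. Each internal node $\nu$ has a *right variable*, whose value is a pair in $[m]^2$. That pair prescribes the values of $j_{c-h}$ and $i_\nu$, and hence the positions of the children of $\nu$. Consistent assignments correspond bijectively to table indices.

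Create one feature for each value of each variable. By Fact 2, we can define a binary relation that forbids exactly one pair $(\alpha,\beta)$. Call a left feature *selected* if it equals $\alpha$, and a right feature selected if it equals $\beta$. Forbid selecting a right value together with any left value that contradicts its prescription. Apply pinning. The resulting model has size at most $m^5$ for large $m$.

Call a valid configuration *complete* if its pins are correct and each variable has an odd number of selected values. In a complete configuration, every left variable is prescribed by some selected right value, so it has exactly one selected value. These left values in turn determine each right variable. Thus a complete configuration encodes one table index, and every index is encoded by some complete configuration.

**Step 3: Sparsity.** Let $f_s$ be the corresponding entry of $Y_s$ on complete configurations, and zero on all other valid ones. This value is determined by the following affine functions over $\mathbb F_2$:

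- the two pins, and the parity of the number of selected values of each variable;
- for each leaf, the sum of $s_i$ over its selected positions $i$;
- for each internal node and each $z\in\{0,1\}^\ell$, the sum of $P_{j,i}(z)$ over its selected pairs $(j,i)$.

Their number $Q$ depends only on $c$ and $\ell$. Any function of $Q$ affine functions has at most $2^Q$ nonzero Fourier coefficients. So $f_s$ is $t$-sparse for the constant $t=2^Q$.

**Step 4: A distinguisher.** Given an entire table $Y$, we can answer every valid measurement. We can also generate examples by encoding uniformly random indices, with a fixed choice of auxiliary values. Run the learner in this way, rejecting if it exceeds its time bound or requests an invalid configuration. Accept if its output agrees with at least $4/5$ of $m$ fresh examples.

For $Y=Y_s$, we accept with probability at least $3/4-o(1)$. Now let $Y$ be uniformly random. The agreement of a fixed circuit is an average of $m^{c+1}$ independent variables in $[0,1]$, each with mean at most $1/2$. By Hoeffding's inequality, it exceeds $3/5$ with probability $2^{-\Omega(m^{c+1})}$.

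The output has $O(m^{5C})=O(m^c)$ bits, so a union bound over all possible outputs shows that we accept with probability $o(1)$. This contradicts (P) and proves (b).

**Step 5: The uniform distribution.** For (c), use excludes constraints directly, with $\alpha=\beta=1$ and no pins. Make the values of each variable mutually exclusive. Give every feature $m$ new children that require it, and let $f_s$ ignore these children. The model still has size at most $m^5$.

Let $L$ be the constant number of variables. A complete selection has $2^{mL}$ extensions to the children. There are at most $(m^2+1)^L$ other selections, each with at most $2^{m(L-1)}$ extensions. Hence the uniform distribution on $D$ is within statistical distance $(m^2+1)^L2^{-m}$ of choosing a uniform index and then uniform values for the permitted children.

Step 4 applies with this way of generating examples. The number $|D|$ does not depend on the table and can be supplied as advice. ∎

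## VI. Discussion

### A. Comparative Analysis

TABLE I. Guarantees of the Learning Algorithms

| Method | Measured domain | Target | Time |
|---|---|---|---|
| Zhang et al. [1] | Any, given $\lvert D\rvert$, by rescaling | Close to Fourier sparse | At least $2^n$ |
| Kushilevitz–Mansour [2] | Full cube | Close to Fourier sparse | Polynomial |
| Schapire–Sellie [18] | Cube and certain semilattices | Exactly sparse polynomial | Polynomial |
| Algorithm 1 | Any domain closed under a fixed Taylor language's cyclic operation | Integer-valued, exactly low rank | Polynomial |

The affine and Horn cases of Theorem III.6 correspond to the exact forms of [2] and [18]. Those algorithms rely on an explicit basis of characters or monomials. Algorithm 1 needs no such basis, which is why it extends to all Taylor languages on all finite value sets. It never counts, samples or solves the feature model.

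### B. Threats to Validity

The target must be exactly sparse, up to the noise allowed in Section IV-C. This is more restrictive than the approximate sparsity considered in [1]. Some restriction is needed under arbitrary distributions, since membership queries do not help distribution-independent agnostic learning [19].

The running time is a large polynomial whose degree depends on $p$, and we report no experiments. The output is a predictor, not a list of interactions.

The lower bounds are conditional and concern worst-case models. An individual model written in a hard language may be easy. The encoding also matters: a Boolean "exactly one of three" constraint is not Taylor, while the same choice can be represented by one three-valued feature.

## VII. Related and Future Work

The closest algorithm is that of Schapire and Sellie [18], whose descent through a semilattice is a precursor of our anchors. Recent sparse Möbius transforms [20] achieve nearly optimal query counts on the full cube. Heidari and Khardon [21] extend Fourier learning to Bayesian networks. Their learnability results for tree networks require conditional probabilities bounded away from zero and one, which rules out hard constraints.

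Our frames and Lemma III.1(a) follow the Hankel-matrix method for multiplicity automata [22]. That method receives each input as a word. Here a new configuration comes with no expression in terms of earlier ones, and the system (6)–(7) takes the place of such an expression.

Sifting is due to Sims [23]. The least-size anchor in Lemma III.4 is suggested by the Clifford–Munn–Ponizovskii theory of monoid representations [24]. Congruence (5) is the classical orbit-counting argument. Cyclic polymorphisms of prime arity are also used to study polynomials on solution sets in the recent dichotomy for ideal membership [25], and we claim no priority for that use.

Idziak et al. [26] and Chen and Valeriote [27] classify the learnability of solution sets of conjunctive queries. There the set itself is the target, and the dividing property is having few subpowers. In our problem the set restricts the measurements, and the target is a function on it.

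Two questions remain. One is whether the degree of the running time can be made independent of the language. The other is which languages allow approximately sparse functions to be learned under the uniform distribution on $D$. Models containing only requires constraints are a natural first case.

## VIII. Conclusion

For exactly sparse, integer-valued models with low-order interactions, valid measurements suffice for polynomial-time learning in every Taylor language. Under (J) and (O), no other finite language has this property. Under (P), Boolean languages allow the bound on Fourier degree to be dropped only when they are affine.
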